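# Ordered Diffusion Kernels with Rough Ordering Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soulsby, Jørgensen, Ghosh and Shahrezaei proved that the Laplacian of an Ordered Diffusion Kernel (ODK) with a $C^2$ ordering function approximates a drift–diffusion generator with error $O(\varepsilon^{1/2})$. We show that on a closed manifold, with the Gaussian profile and $C^1$ scalar parameters, the ordering need only be bounded and measurable. The resolvents then converge in the uniform operator norm to that of a generator with distributional drift. The transition laws converge in total variation, uniformly over starting points and over times bounded away from zero. If the ordering and the gradients of the parameters have modulus of continuity $\omega$, the error is $O(\omega(\sqrt\varepsilon)^2)$ on observables with that modulus and $O(\omega(\sqrt\varepsilon))$ in total variation. The first rate is optimal for every modulus, and the second for every modulus weaker than Lipschitz. Lipschitz regularity thus gives order $\varepsilon$, which we also obtain for general smooth profiles when the ordering is $C^2$. Finally, for measurable orderings, convergence persists on $m$ independent samples from any density bounded above and below, provided $m\varepsilon^{d/2}/\log m\to\infty$.

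## 1 Introduction

A random walk on a point cloud, with jumps weighted by a rapidly decaying kernel, behaves at small bandwidth like a diffusion on the underlying manifold. For diffusion maps with smooth data the bias of this approximation is $O(\varepsilon)$ [2, 3]. Local kernels [4] add an arbitrary known drift. TMDmap [5] adds the gradient of a known potential, and its $O(\varepsilon)$ bias is computed for smooth potentials in [6]. Estimates for spectra and semigroups are available for diffusion maps with regular densities [7, 8].

Soulsby, Jørgensen, Ghosh and Shahrezaei [1] introduced ODKs, which create a drift from the values of a scalar ordering function $l$ and allow an independent, state-dependent diffusion. Their main theorem [1, Theorem 3.1] states that, for $l\in C^2$ and $f\in C^3$,
$$P_\varepsilon f=f+\varepsilon\mathcal Lf+O(\varepsilon^{3/2}),\qquad \mathcal L=\tfrac{\tau}{\kappa}\nabla l\cdot\nabla+\tfrac12\rho^2\Delta. \tag{1}$$
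Their forward expansion holds in the weak sense, and their sample version requires $m\varepsilon^{d/2+2}/\log m\to\infty$.

The hypothesis $l\in C^2$ excludes many natural orderings. The order-theoretic representation in [1] yields only a continuous function. The geodesic distance from an initial state, which [1] proposes as an ordering, is only Lipschitz. Cluster labels and collection days are discontinuous. We prove convergence for all of these, and for continuous orderings we determine the optimal rate. For example, with $C^2$ parameters, an $\alpha$-Hölder ordering gives order $\varepsilon^\alpha$ for every $0<\alpha\le1$.

Three lines of earlier work on rough coefficients are closest to ours.

- Lattice chains approximating divergence-form diffusions with measurable coefficients are constructed in [11, 12, 13], where convergence in law is proved. We use their division of a chain into a symmetric part and a lower-order antisymmetric part.
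- The Euler scheme has order $1/2$ in total variation for bounded drifts [14]. The weak error bounds of [15, 16] cover distributional drifts of regularity above $-1/2$, which for a gradient means $\alpha>1/2$. These works allow more general drifts than we do, but assume additive noise in Euclidean space.
- Symmetric graph Laplacians with continuous densities converge spectrally near the connectivity scale [9]. ODKs are in general not reversible.

Our proof rests on two observations. After its rows are rescaled, a Gaussian ODK is symmetric up to $O(\sqrt\varepsilon)$, however rough $l$ is. Moreover, one explicit convolution, independent of $l$, removes the leading term of the consistency error. The other tools are borrowed: the smoothing operator of [18], the quadratic cancellation of [17], Stampacchia's truncation [19], corrected test functions [21], the treatment of nonsmooth data in [20], and the lifting of point clouds in [9, 10].

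Section 2 defines the limiting operator and Section 3 states the results. Section 4 gives the lower bounds. The remaining proofs are in Appendix A.

## 2 Problem Setup

### 2.1 The Manifold and the Kernel

Let $\mathcal M\subset\mathbb R^n$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$. Let $\tau$, $\kappa>0$ and $\rho>0$ be functions on $\mathcal M$, and put $\beta=\tau/(\kappa\rho^2)$. After expanding the squares, the ODK of [1] reads
$$K_\varepsilon(x,y)=h\Big(\frac{\|y-x\|^2}{\varepsilon\rho(x)^2}-2\beta(x)\big(l(y)-l(x)\big)+\frac{\varepsilon\tau(x)^2}{\rho(x)^2}\Big).$$
Its transition operator and Laplacian act on bounded Borel functions by
$$P_\varepsilon f(x)=\frac{\int K_\varepsilon(x,y)f(y)\,dy}{\int K_\varepsilon(x,y)\,dy},\qquad L_\varepsilon=\frac{P_\varepsilon-I}{\varepsilon}.$$

### 2.2 Rough Ordering Functions

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. The space $C^\omega$ has the norm
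$$\|g\|_\omega=\|g\|_\infty+\sup_{x\ne y}\frac{|g(x)-g(y)|}{\omega(\|x-y\|)}.$$
Every continuous function belongs to some $C^\omega$. Gradients are regarded as $\mathbb R^n$-valued functions. We use two hypotheses.

- **(M)** $h(u)=e^{-u/2}$, the ordering $l$ is bounded and Borel, and $\rho,\beta\in C^1$.
- **(C$_\omega$)** Hypothesis (M) holds and $l,\nabla\rho,\nabla\beta\in C^\omega$.

To measure the roughness of a function that may be discontinuous, put
$$\Xi_s(F;r)=\sup_{0\le t\le r}\Big(\int_{\mathcal M}\int_{z\in T_x\mathcal M,\,|z|\le1}|F(\exp_xtz)-F(x)|^s\,dz\,dx\Big)^{1/s}.$$
The geodesic flow preserves $dx\,dz$. Hence $\Xi_s$ is subadditive in $r$, and it tends to zero with $r$ when $F\in L^s$, $s<\infty$. Under (M), therefore,
$$\varpi(r):=r+\Xi_1(l;r)+\Xi_1(\nabla\rho;r)+\Xi_1(\nabla\beta;r)\longrightarrow0\quad\text{as }r\to0 .$$

The identity $\beta\nabla l=\nabla(\beta l)-l\nabla\beta$ lets us define $\mathcal L$ without differentiating $l$. Set
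$$a=e^{2\beta l},\quad b=al\nabla\beta,\quad w=a/\rho^2,\qquad B(u,v)=\int\tfrac12a\nabla u\cdot\nabla v+(b\cdot\nabla u)v. \tag{2}$$
For $u\in W^{1,2}$ we write $\mathcal Lu=g$ if $B(u,v)=-\int wgv$ for all $v\in W^{1,2}$. When $l\in C^1$, integration by parts recovers the operator in (1).

The form $B$ is closed and sectorial, with $B(u_+,u_-)=0$ and $B(1,v)=0$. So $T_t=e^{t\mathcal L}$ is an analytic, positive semigroup on $L^2(w\,dx)$ with $T_t1=1$ [25, Chapters 1–2]. Solutions are always identified with their continuous versions.

## 3 Main Results

Fix a sufficiently large $\lambda$, and let $R_\varepsilon=(\lambda-L_\varepsilon)^{-1}$ and $R=(\lambda-\mathcal L)^{-1}$. Estimates hold for all small $\varepsilon$. Constants may depend on the manifold, the kernel parameters, $l$, $\omega$ and $\lambda$, but not on $\varepsilon$ or the test function.

**Theorem 3.1 (Expansion for Rough Orderings).** *Under (M) there is $\theta>0$ such that*
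$$\|R_\varepsilon g-Rg\|_\infty\le C\varpi(\sqrt\varepsilon)^\theta\|g\|_\infty. \tag{3}$$
*Under (C$_\omega$),*
$$\|R_\varepsilon g-Rg\|_\infty\le C\min\big\{\omega(\sqrt\varepsilon)^2\|g\|_\omega,\ \omega(\sqrt\varepsilon)\|g\|_\infty\big\}. \tag{4}$$
*Consequently, if $f$ and $\mathcal Lf$ are bounded, then $f_\varepsilon=R_\varepsilon(\lambda-\mathcal L)f$ satisfies, uniformly on $\mathcal M$,*
$$f_\varepsilon=f+O_f(e_\varepsilon),\qquad P_\varepsilon f_\varepsilon=f_\varepsilon+\varepsilon\mathcal Lf+O_f(\varepsilon e_\varepsilon). \tag{5}$$
*Here $e_\varepsilon=\varpi(\sqrt\varepsilon)^\theta$ under (M), and $e_\varepsilon=\omega(\sqrt\varepsilon)^2$ if (C$_\omega$) holds and $\mathcal Lf\in C^\omega$.*

*Proof.* See Appendices A.4 and A.5. ∎

Unlike (1), the expansion (5) corrects the test function. This is the notion of generator convergence that is equivalent to convergence of semigroups [21, Chapter 1]. The two statements can be compared directly, since $f_\varepsilon-f=R_\varepsilon(L_\varepsilon-\mathcal L)f$. Thus (1) gives (5) with $e_\varepsilon=\varepsilon^{1/2}$ for $C^2$ orderings. For $\rho,\beta\in C^2$, Theorem 3.1 reaches that rate with $\frac12$-Hölder orderings, and gives $e_\varepsilon=\varepsilon$ with Lipschitz orderings.

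**Theorem 3.2 (Convergence of Transition Laws).** *Fix $t_0>0$. Under the respective hypotheses, the right-hand sides of (3) and (4), with $C$ depending on $t_0$, also bound*
$$\sup_{k\varepsilon\ge t_0}\|P_\varepsilon^kg-T_{k\varepsilon}g\|_\infty\qquad\text{and}\qquad|\nu_\varepsilon(g)-\nu(g)|.$$
*Here $\nu_\varepsilon$ and $\nu$ are the unique invariant laws of $P_\varepsilon$ and $T_t$.*

*Proof.* See Appendix A.6. ∎

Taking the supremum over $|g|\le1$ shows that the forward evolution of any initial law converges in total variation.

**Corollary 3.1.** *Under (M), the spectrum of $L_\varepsilon$ converges locally to that of $\mathcal L$, with algebraic multiplicities. Under (C$_\omega$), algebraically simple eigenvalues converge at rate $\omega(\sqrt\varepsilon)^2$.*

*Proof.* The operator $R$ is compact on bounded functions by Lemma A.3, and its generalised eigenfunctions in $L^2$ are bounded by Step 1 of Appendix A.6. The first claim follows from (3) and [28, §IV.3].

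Let $R\varphi=\zeta\varphi$ with $\zeta\ne0$ simple, so that $\varphi\in C^\omega$ by Lemma A.3. The nearby rank-one Riesz projection $\mathsf E_\varepsilon$ of $R_\varepsilon$ satisfies $\mathsf E_\varepsilon\varphi\to\varphi$ and $(\zeta_\varepsilon-\zeta)\mathsf E_\varepsilon\varphi=\mathsf E_\varepsilon(R_\varepsilon-R)\varphi$. Now apply (4). ∎

### 3.1 Generalising to Non-Gaussian Profiles

For other profiles we ask for one more derivative of the ordering.

- **(D$_\omega$)** The profile $h:\mathbb R\to[0,\infty)$ is smooth, $h(0)>0$, and $h$ and each of its derivatives decay exponentially at $+\infty$. Also $l,\rho\in C^1$ and $\nabla l,\nabla\rho,\tau,\kappa\in C^\omega$.

By rescaling $\rho$ and the argument of $h$, we may assume $\int z_1^2h(|z|^2)\,dz=\int h(|z|^2)\,dz$. The operator in (1) is then given by the form in (2) with $a=1$, $b=-\beta\nabla l$ and $w=\rho^{-2}$.

**Theorem 3.3 (Expansion for General Profiles).** *All the above conclusions under (C$_\omega$) also hold under (D$_\omega$).*

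*Proof.* See Appendices A.5 and A.6. ∎

The smoothness assumed of $l,\rho,\tau,\kappa$ and $f$ in [1] allows $\omega(r)=r$. The remainder in the expansion (5) is then $O(\varepsilon^2)$.

### 3.2 Passing from the Manifold to the Sample

Let $x_1,x_2,\dots$ be independent samples from a Borel density $q$ with $0<\inf q\le\sup q<\infty$. Let $P_{m,\varepsilon}$ be the row normalisation of the $m\times m$ matrix $K_\varepsilon(x_i,x_j)/\hat q(x_j)$. Here $\hat q$ is either $q$ or the estimate
$$\hat q(x)=\frac{1}{m(2\pi\varepsilon)^{d/2}}\sum_{i\le m}e^{-\|x-x_i\|^2/2\varepsilon}.$$
Write $L_{m,\varepsilon}=(P_{m,\varepsilon}-I)/\varepsilon$ and $[g]=(g(x_i))_{i\le m}$.

**Theorem 3.4 (Convergence on the Sample).** *Assume (M), $\varepsilon=\varepsilon_m\to0$ and $m\varepsilon^{d/2}/\log m\to\infty$. For each bounded Borel $g$ and each $t_0>0$, almost surely,*
$$\sup_{k\varepsilon\ge t_0}\big\|P_{m,\varepsilon}^k[g]-[T_{k\varepsilon}g]\big\|_\infty\to0 .$$
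*If $f$ and $\mathcal Lf$ are bounded, there are vectors $f_m$ such that $\|f_m-[f]\|_\infty+\|L_{m,\varepsilon}f_m-[\mathcal Lf]\|_\infty\to0$ almost surely.*

*Proof.* See Appendix A.7. ∎

## 4 Exact Example: Lower Bounds on the Torus

Let $\mathcal M=(\mathbb S^1)^d\subset\mathbb R^{2d}$, $h(u)=e^{-u/2}$ and $\rho=\tau=\kappa=1$. Let $G_\varepsilon$ be the transition kernel for $l=0$, which is a symmetric convolution kernel. Put
$$V_\varepsilon(l)=\iint G_\varepsilon(x,y)\big(l(x)-l(y)\big)^2\,dx\,dy .$$

**Theorem 4.1 (Optimality).** *Let $l$ be bounded and Borel, let $g=e^{-2l}$, and let $f$ solve $\mathcal Lf=g-\nu(g)$. Every bounded function $\tilde f$ satisfies*
$$\|L_\varepsilon\tilde f-\mathcal Lf\|_\infty\ge\nu_\varepsilon(g)-\nu(g)\ge\frac{V_\varepsilon(l)}{2\int e^{2l}} .$$
*For every modulus $\omega$ there is $l\in C^\omega$ with $V_\varepsilon(l)\ge c\,\omega(\sqrt\varepsilon)^2$ along a sequence $\varepsilon\to0$. If $\omega(r)/r\to\infty$ as $r\to0$, then also $\|\nu_\varepsilon-\nu\|_{TV}\ge c\,\omega(\sqrt\varepsilon)$ along that sequence.*

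*Proof.* Put $\varphi=e^l$. Then $P_\varepsilon u=G_\varepsilon(\varphi u)/G_\varepsilon\varphi$, so $\nu_\varepsilon\propto\varphi G_\varepsilon\varphi$, while $\nu\propto\varphi^2$. The function $f$ exists by the Lax–Milgram lemma.

The first inequality holds because $\nu_\varepsilon(L_\varepsilon\tilde f)=0$. The second follows from $\int\varphi G_\varepsilon\varphi\le\int\varphi^2$ and
$$\int\varphi^{-1}G_\varepsilon\varphi=\iint G_\varepsilon(x,y)\cosh\big(l(x)-l(y)\big)\ge|\mathcal M|+\tfrac12V_\varepsilon(l).$$

If $\omega(r)/r$ is bounded, take any smooth nonconstant $l$, for which $V_\varepsilon(l)\asymp\varepsilon$. Otherwise choose integers $j_i$ such that $\omega(1/j_i)$ at least halves, and $j_i\omega(1/j_i)$ at least doubles, at each step. With $x^1$ the first angle, let
$$\varphi=3+\sum_i\omega(1/j_i)\cos(j_ix^1)\ge1 .$$
Splitting the sum at $j_i=1/r$ shows that $\varphi$, and hence $l$, lies in $C^\omega$.

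At $\varepsilon=j_i^{-2}$, the operator $G_\varepsilon$ multiplies $\cos(j_ix^1)$ by a factor tending to $e^{-1/2}$. Therefore
$$V_\varepsilon(l)\asymp\int\varphi(\varphi-G_\varepsilon\varphi)\asymp\omega(\sqrt\varepsilon)^2,\qquad\|\varphi-G_\varepsilon\varphi\|_1\ge c\,\omega(\sqrt\varepsilon).$$
The normalising constants of $\nu_\varepsilon$ and $\nu$ thus differ by $O(\omega(\sqrt\varepsilon)^2)$, and the last claim follows. ∎

So no other correction of the test function can improve the rate $\omega(\sqrt\varepsilon)^2$ in (5).

## 5 Conclusion

A Gaussian ODK evaluates its ordering function without differentiating it, and its convergence needs no derivatives of the ordering either. The regularity of the ordering determines only the rate, which reaches its best general order $\varepsilon$ at Lipschitz regularity.

**Limitations:** We assume that $\mathcal M$ is closed and that the diffusion is isotropic. Non-differentiable orderings are covered only for the Gaussian profile. We make no claim about the pointwise behaviour of $L_\varepsilon f$ for an uncorrected $f$. The exponent $\theta$ is not claimed to be optimal, and Theorem 3.4 has no rate.

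**Future Directions:** It would be useful to treat manifolds with boundary, and to find the exact rate for orderings that jump across smooth interfaces.

## Appendix A: Proofs of Main Results

Put $\delta=\sqrt\varepsilon$, $p=2d+2$ and $p'=p/(p-1)$. We use three published results.

**(E) Elliptic estimates.** Let $u\in W^{1,2}$ solve $\operatorname{div}(A\nabla u)+b_1\cdot\nabla u+b_0u=f+\operatorname{div}F$ in a Euclidean ball, with bounded coefficients and $A$ uniformly elliptic. On a smaller ball,
$$\|u\|_{W^{1,s}}\le C(\|u\|_2+\|f\|_s+\|F\|_s).$$
This holds for $s=2$, for some $s=p_0>2$ [22], and for all $2\le s<\infty$ if $A$ is continuous [23, §5.5]. Also $\|u\|_{C^{0,\gamma}}\le C(\|u\|_2+\|f\|_p+\|F\|_p)$ for some $\gamma>0$ [24, Theorem 8.24].

**(H) Harnack inequality.** Suppose $a$ and $w$ are bounded above and below and $b$ is bounded. Then $\sup T_1g\le C\inf T_2g$ for $g\ge0$ [26]. Applying this to $g-\inf g$ and $\sup g-g$ gives $\operatorname{osc}T_tg\le Ce^{-ct}\|g\|_\infty$.

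**(N) Numerical range.** For a bounded Hilbert space operator $A$ and a polynomial $F$, the norm $\|F(A)\|$ is at most $1+\sqrt2$ times the supremum of $|F|$ over the numerical range of $A$ [27].

### A.1 Edge Coordinates

Fix a small $r_0$ below the injectivity radius, and let $\Omega=\{(x,z)\in T\mathcal M:\delta|z|\le r_0\}$. Put $x_t=\exp_x(t\delta z)$ and $z_t=\dot x_t/\delta$. The flow $(x,z)\mapsto(x_t,z_t)$ preserves $|z|$ and $dx\,dz$. For a function $F$ on $\Omega$ or $\mathcal M$, write
$$F_t=F(x_t,z_t),\quad F_\pm=F_{\pm1/2},\quad\overline F=\frac{F_++F_-}2,\quad\langle F\rangle=\int_{-1/2}^{1/2}F_t\,dt,\quad DF=\frac{F_+-F_-}\delta .$$
With $u'=z\cdot\nabla u$ we have $Du=\langle u'\rangle$.

The words *even* and *odd* refer to the map $z\mapsto-z$, which exchanges $x_-$ and $x_+$. This symmetry and flow invariance give, for $v$ on $\mathcal M$,
$$\int_\Omega F(Dv)_+=\int_\Omega\overline F\,Dv,\qquad\int_\Omega F\,Dv=-\frac2\delta\int_\Omega F_+v\qquad(F\text{ odd}), \tag{A.1}$$
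$$\int_\Omega F(Dv)_+=\frac12\int_\Omega(F_--F_+)Dv\qquad(F\text{ even}). \tag{A.2}$$

The map $(x,z)\mapsto(x_-,x_+)$ parametrises the pairs at distance at most $r_0$. In these coordinates $dx_-dx_+=\delta^d\mathcal J\,dx\,dz$, and
$$\mathcal J=1+O(\varepsilon|z|^2),\qquad\varsigma:=\|x_+-x_-\|^2/\varepsilon=|z|^2+O(\varepsilon|z|^4),\qquad\varsigma\ge|z|^2/2 .$$
Both $\mathcal J$ and $\varsigma$ are even.

The symbol $\mathcal W$ denotes any function $Ce^{-c|z|^2}$. We write $F=O_s(\alpha)$ if $\|e^{-c|z|^2}F\|_{L^s(\Omega)}\le C_c\alpha$ for every $c>0$. Subadditivity of $\Xi_s$ gives $F_t-F=O_s(\Xi_s(F;\delta))$ for $F$ on $\mathcal M$ and $|t|\le1$. For kernels with Gaussian decay, distances beyond $r_0$ contribute $O(e^{-c/\varepsilon})$ times the Lebesgue norms involved, and we omit these terms.

Let $\Gamma(z)=c_hh(|z|^2)$ be normalised to a probability density on $\mathbb R^d$. It has identity covariance. Then $H(z)=\frac12c_h\int_{|z|^2}^\infty h$ is also a probability density, and $\nabla H=-z\Gamma$. We write $\Gamma_\rho(z)=\rho^{-d}\Gamma(z/\rho)$, and similarly for other radial functions, which are evaluated on vectors of $\mathbb R^n$ through their length. Define
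$$Qv(x)=\frac{\int H_{\rho(x)}((y-x)/\delta)\,v(y)\,dy}{\int H_{\rho(x)}((y-x)/\delta)\,dy},\qquad\|v\|_{1,s}=\|v\|_s+\|e^{-|z|^2}Dv\|_{L^s(\Omega)} .$$

**Lemma A.1.** *Let $1\le s\le2$.*

*(i) For each fixed $c>0$, $Dv=O_s(\|1_{|z|\le c}Dv\|_s)$. In particular $Dv=O_s(\|v\|_{1,s})$.*

*(ii) With the even field $Y=(\partial_\rho H_\rho)\nabla\rho$,*
$$Qv-v=\delta\int\big(H_\rho+O(\varepsilon\mathcal W)\big)(Dv)_+\,dz,\qquad\nabla Qv=\int\big(\rho^{-2}\Gamma_\rho z+\delta Y+O(\varepsilon\mathcal W)\big)(Dv)_+\,dz .$$

*(iii) We have $\delta^{-1}\|Qv-v\|_s+\|Qv\|_{W^{1,s}}\le C\|v\|_{1,s}$, and $v_t-v=O_s(\delta\|v\|_{1,s})$ for $|t|\le1$.*

*Proof.* Cutting each geodesic into $j$ equal pieces gives $\|1_{|z|\le jc}Dv\|_s\le j^{1+d/s}\|1_{|z|\le c}Dv\|_s$. Summing over $j$ against the Gaussian weight proves (i).

For $y=\exp_x\delta z$, the tangential part of $y-x$ is $\delta z+O(\delta^3|z|^3)$. Hence the measure $\delta^{-d}H_{\rho(x)}((y-x)/\delta)\,dy$ equals $(H_\rho+O(\varepsilon\mathcal W))\,dz$. Its gradient in $x$ at fixed $y$ equals $\delta^{-1}(\rho^{-2}\Gamma_\rho z+\delta Y+O(\varepsilon\mathcal W))\,dz$. Since $\Gamma_\rho z$ and $Y$ integrate to zero, its total mass is $1+O(\varepsilon)$, with gradient $O(\delta)$. Together with $Q1=1$, this proves (ii).

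The first bound in (iii) follows from (i) and (ii). For the second, write $v=Qv+(v-Qv)$ and use flow invariance. ∎

### A.2 Stability of Nearly Symmetric Kernels

Call a kernel $J$ *admissible* if
$$c\,1_{\|x-y\|\le c\delta}\le\delta^dJ(x,y)\le Ce^{-c\|x-y\|^2/\varepsilon},\qquad\delta^d|J(x,y)-J(y,x)|\le C\delta e^{-c\|x-y\|^2/\varepsilon}.$$
Put $w_\varepsilon=\int J(\cdot,y)\,dy\asymp1$. Let $P$ be the Markov operator with kernel $J/w_\varepsilon$, and define $L_\varepsilon$ and $R_\varepsilon$ from $P$.

Under (M), rescaling the rows of $K_\varepsilon$ shows that $P_\varepsilon$ arises from
$$\delta^dJ(x,y)=\mathsf k\Big(x;\frac{\|x-y\|^2}\varepsilon,\,l(x)+l(y)\Big),\qquad\mathsf k(x;\varsigma,\ell)=c_h\rho(x)^{-d-2}e^{-\varsigma/2\rho(x)^2+\beta(x)\ell}. \tag{A.3}$$
The last two arguments are symmetric in $(x,y)$, and $\mathsf k$ is $C^1$ in the first. So $J$ is admissible for every bounded $l$.

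Under (D$_\omega$), take $\delta^dJ=c_h\rho(x)^{-d-2}K_\varepsilon$. The argument of $h$ is $\|x-y\|^2/\varepsilon\rho(x)^2+O(\|x-y\|+\varepsilon)$, so this kernel is also admissible.

For any admissible $J$, write $\delta^d\mathcal JJ(x_-,x_+)=S-\frac\delta2\Lambda$ with $S$ even and $\Lambda$ odd. Then $|S|+|\Lambda|\le\mathcal W$ and
$$B_\varepsilon(u,v):=-\int w_\varepsilon vL_\varepsilon u=\frac12\int_\Omega(S\,Dv+\Lambda\overline v)\,Du,\qquad w_\varepsilon=\int(S-\tfrac\delta2\Lambda)_+\,dz. \tag{A.4}$$
By Lemma A.1(i) and Young's inequality, for large $\lambda$,
$$\lambda\int w_\varepsilon v^2+B_\varepsilon(v,v)\ge c\|v\|_{1,2}^2. \tag{A.5}$$
We take $\lambda$ so large that $\lambda\int wv^2+B(v,v)$ is also coercive on $W^{1,2}$.

**Lemma A.2.** *Let $J$ be admissible and $e$ bounded. Suppose that $|\int w_\varepsilon v(\lambda-L_\varepsilon)e|\le\mathsf A\|v\|_{1,p'}$ for all bounded $v$. Then, for every $\vartheta_0\ge0$,*
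$$\|Pe\|_\infty\le\vartheta_0+C\mathsf A\big(\delta^d+|\{|e|>\vartheta_0\}|\big)^{1/d-1/p}.$$

*Proof.* We may take $\mathsf A=1$. For $\vartheta\ge0$, put $v=\max(e-\vartheta,0)$ and $\mathsf m(\vartheta)=|\{e>\vartheta\}|$. Since $(e(x)-e(y))v(x)\ge(v(x)-v(y))v(x)$, inequality (A.5) gives $c\|v\|_{1,2}^2\le\|v\|_{1,p'}$.

The function $Dv$ vanishes unless an endpoint lies in $\{v>0\}$. Hölder's inequality therefore gives $\|v\|_{1,s}\le C\mathsf m^{1/s-1/2}\|v\|_{1,2}$ for $s=1$ and $s=p'$. Hence $\|v\|_{1,1}\le C\mathsf m^{1-1/p}$.

Now integrate $v=Qv+(v-Qv)$ over $\{v>0\}$ and use the embedding $W^{1,1}\subset L^{d/(d-1)}$. This yields
$$\int v\le C(\delta+\mathsf m^{1/d})\,\mathsf m^{1-1/p}. \tag{A.6}$$

Let $\mathsf m_j=2^{-j}(\delta^d+\mathsf m(\vartheta_0))$ and $\vartheta_j=\inf\{\vartheta\ge\vartheta_0:\mathsf m(\vartheta)\le\mathsf m_j\}$. At level $\vartheta_j$ we have $\int v\ge(\vartheta_{j+1}-\vartheta_j)\mathsf m_{j+1}$. So (A.6) gives $\vartheta_{j+1}-\vartheta_j\le C\mathsf m_j^{1/d-1/p}$ as long as $\mathsf m_j\ge\delta^d$.

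At the first $j$ with $\mathsf m_j<\delta^d$, (A.6) gives $\int v\le C\delta^{d+1-d/p}$. The kernel of $P$ is at most $C\delta^{-d}$, so $Pe\le\vartheta_j+C\delta^{1-d/p}$. Sum the increments, and repeat the argument for $-e$. ∎

### A.3 Regularity of the Limit

**Lemma A.3.** *Let $u=Rg$ with $\|g\|_\infty\le1$.*

*(i) Under (M), $\|u\|_{C^{0,\gamma}}+\|\nabla u\|_{p_0}\le C$ and $\Xi_2(\nabla u;\delta)\le C\varpi(\delta)^{1/s_0}$, where $1/s_0=1/2-1/p_0$.*

*(ii) Under (C$_\omega$) or (D$_\omega$), $\|u\|_\omega+\|\nabla u\|_p\le C$ and $\Xi_p(\nabla u;r)\le C\omega(r)$. Moreover, for all $x$ and $r$,*
$$\Big|\int_{|\xi|=1}\big(u(\exp_xr\xi)-u(x)\big)\,d\xi\Big|\le C\omega(r)^2. \tag{A.7}$$

*Proof.* The Hölder and Lebesgue bounds follow from (E).

In a chart, $\operatorname{div}(A\nabla u)=f$, where $A$ is $a$ times a smooth matrix and $|f|\le C(1+|\nabla u|)$. For a small vector $y$,
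$$\operatorname{div}\big(A\nabla(u(\cdot+y)-u)\big)=\operatorname{div}\Big((A-A(\cdot+y))\nabla u(\cdot+y)+y\int_0^1f(\cdot+ty)\,dt\Big).$$
In case (i) the field on the right has $L^2$ norm at most $C(|y|+\|A(\cdot+y)-A\|_1^{1/s_0})$. In case (ii) it has $L^p$ norm at most $C\omega(|y|)$. Applying (E) and averaging over $y$ gives the bounds on $\Xi$.

In case (ii), the normalised $L^p$ oscillation of $\nabla u$ on any ball of radius $t$ is therefore at most $Ct^{-d/p}\omega(t)$. Sum this over dyadic $t\in[r,r_0]$, using $\omega(t)\le t\omega(r)/r$ and $p>d$. The result is
$$\Big(r^{-d}\int_{B(x,r)}|\nabla u|^p\Big)^{1/p}\le C\omega(r)/r. \tag{A.8}$$
Morrey's inequality now bounds $\|u\|_\omega$.

Estimate (A.7) is trivial for $r>r_0$. For $r\le r_0$, put $\mathsf d=\operatorname{dist}(x,\cdot)$ and test the equation with $v=1_{\mathsf d<r}\int_{\mathsf d}^rt^{1-d}dt$. This function lies in $W^{1,p'}$ and satisfies $v\le r\mathsf d^{1-d}$. By (A.8) and Hölder's inequality,
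$$\int_{B(x,r)}(1+|\nabla u|)\,\mathsf d^{1-d}\le C\omega(r).$$
So the equation gives $\int a\nabla u\cdot\nabla v=O(r\omega(r))$. On the ball, $a$ times the Jacobian of $\exp_x$ equals $a(x)+O(\omega(r))$. In polar coordinates, $\int a\nabla u\cdot\nabla v$ is therefore $-a(x)$ times the integral in (A.7), up to $O(\omega(r)^2)$. Since $r\le\omega(r)$, this proves (A.7). ∎

### A.4 Measurable Orderings

Assume (M), and define the frozen kernels
$$S^0=w\Gamma_\rho(z)=\mathsf k(x;|z|^2,2l(x)),\qquad\Lambda^0=z\cdot\nabla\mathsf k(x;|z|^2,2l(x)),$$
where $\nabla$ acts only on the first argument of $\mathsf k$. Differentiating $\int\mathsf k(x;|z|^2,\ell)\,z\otimes z\,dz=e^{\beta(x)\ell}I$ gives
$$\tfrac12\int\Lambda^0z\,dz=b. \tag{A.9}$$
For any admissible $J$, put
$$\mathfrak d=\varpi(\delta)+\|S-S^0\|_{L^1(\Omega)}+\|\Lambda-\Lambda^0\|_{L^1(\Omega)} .$$
For the kernel (A.3) we have
$$S=\frac{\mathcal J}2\sum_\pm\mathsf k(x_\pm;\varsigma,2\overline l),\qquad\Lambda=\mathcal J\int_{-1/2}^{1/2}z_t\cdot\nabla\mathsf k(x_t;\varsigma,2\overline l)\,dt, \tag{A.10}$$
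and so $\mathfrak d\le C\varpi(\delta)$. Estimate (3) is thus a case of the next proposition.

**Proposition A.1.** *There is $\theta>0$ such that $\|R_\varepsilon-R\|_{\infty\to\infty}\le C\mathfrak d^\theta$ for every admissible $J$. The constant $C$ depends on $J$ only through its admissibility constants.*

*Proof.* Let $\|g\|_\infty\le1$, $u=Rg$, $u_\varepsilon=R_\varepsilon g$ and $\eta=\mathfrak d^{1/s_0}$. We may assume $\eta$ is small. By interpolation with the bound $\mathcal W$, each of $S-S^0$, $\Lambda-\Lambda^0$ and $S^0_t-S^0$ is $\mathcal W\,O_{s_0}(\eta)$. By Lemma A.3, $u'=O_{p_0}(1)$ and $u'_t-u'=O_2(\eta)$.

Let $\|v\|_{1,2}\le1$. By (A.4), Lemma A.1, (A.1) and (A.9), both $B_\varepsilon(u,v)$ and $B(u,Qv)$ equal
$$\frac12\int_\Omega(S^0Dv+\Lambda^0v)\,u'+O(\eta).$$
Also $\|w_\varepsilon-w\|_2\le C\eta$ and $B(u,Qv)=\int w(g-\lambda u)Qv$. Hence $\int w_\varepsilon v(\lambda-L_\varepsilon)(u_\varepsilon-u)=O(\eta)$, and (A.5) gives $\|u_\varepsilon-u\|_2\le C\eta$.

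Mollify $u$ at a scale $r$ to obtain $u^r$, with $\|u-u^r\|_\infty\le Cr^\gamma$ and $\|\nabla u^r\|_\infty\le C/r$. By (A.4), the function $e=u_\varepsilon-u^r$ satisfies the hypothesis of Lemma A.2 with $\mathsf A=C/r$. Take $\vartheta_0$ to be a large multiple of $r^\gamma$. Chebyshev's inequality then gives
$$\|Pe\|_\infty\le Cr^\gamma+Cr^{-1}(\delta^d+\eta^2r^{-2\gamma})^{1/d-1/p}.$$
Finally $u_\varepsilon=Pu_\varepsilon+\varepsilon(g-\lambda u_\varepsilon)$, so $u_\varepsilon-u=Pe+O(r^\gamma+\delta/r)$. Since $\delta\le\eta$, it suffices to take $r$ equal to a small power of $\eta$. ∎

### A.5 The Optimal Rate

Assume (C$_\omega$) or (D$_\omega$), and put $\eta=\omega(\delta)\ge\delta$. Let $u=Rg$ with $\|g\|_\infty\le1$.

Call $F$ *$s$-regular* if $F=O_s(1)$ and $F_t-F=O_s(\eta)$ for $|t|\le1$. Call $F$ a *regular weight* if $|F|\le\mathcal W$ and $|F_t-F|\le\eta\mathcal W$ for $|t|\le1$. Functions in $C^\omega$ are $\infty$-regular. The functions $\nabla u$ and $u'$ are $p$-regular, and $v$ is $p'$-regular when $\|v\|_{1,p'}\le1$. The symbol $\{F\}$ stands for any one of $F$, $\overline F$ and $\langle F\rangle$.

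**Lemma A.4.** *Let $F^0$ be a regular weight, and let $F^1,\dots,F^j$ be $s_i$-regular with $\sum1/s_i\le1$. Then*
$$\int_\Omega\prod_{i=0}^j\{F^i\}=\int_\Omega\prod_{i=0}^jF^i+O(\eta^2).$$

*Proof.* Expand the product using $\{F\}=F+(\{F\}-F)$. Terms with at least two differences are $O(\eta^2)$. Each average is symmetric in $t$, so a term with one difference is an average of expressions
$$\frac12\int(F_t+F_{-t}-2F)G=-\frac12\int(F_t-F)(G_t-G)=O(\eta^2),$$
where $G$ is the product of the other factors. ∎

**Lemma A.5.** *With $S^0=w\Gamma_\rho$,*
$$S=\overline{S^0}+O(\eta^2\mathcal W),\qquad\Lambda=\sum_i\{F^i\}\{G^i\}+O(\eta^2\mathcal W).$$
*The sum is finite, $S^0$ and the $F^i$ are regular weights, and the $G^i$ are $\infty$-regular. The function $\Lambda^0=\sum F^iG^i$ is odd and satisfies (A.9).*

*Proof.* In the formulas for $S$ and $\Lambda$, replacing $\mathcal J$ by $1$ and $\varsigma$ by $|z|^2$ costs $O(\varepsilon\mathcal W)$.

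Under (C$_\omega$), expand (A.10) in the last argument of $\mathsf k$. We have
$$\mathsf k(x_\pm;|z|^2,2\overline l)=S^0_\pm\mp(l_+-l_-)\beta S^0+O(\eta^2\mathcal W),$$
and the linear terms cancel in $S$. With $\Lambda^1=z\cdot\nabla\partial_\ell\mathsf k(x;|z|^2,2l(x))$, we similarly obtain
$$\Lambda=\langle\Lambda^0\rangle+2\Lambda^1\overline l-2\Lambda^1\langle l\rangle+O(\eta^2\mathcal W).$$

Under (D$_\omega$), Taylor's formula gives
$$\delta^dJ(x_\mp,x_\pm)=\mathsf k^0(x_\mp)\pm\delta\,\mathsf k^1(x_\mp)Dl+\varepsilon\,\mathsf k^2(x_\mp)+O(\delta^3\mathcal W),$$
where, with $h$ and its derivatives evaluated at $\varsigma/\rho^2$,
$$(\mathsf k^0,\mathsf k^1,\mathsf k^2)=c_h\rho^{-d-2}\big(h,\ -2\beta h',\ 2\beta^2(Dl)^2h''+\tau^2\rho^{-2}h'\big).$$
Both $\mathsf k^1$ and $\mathsf k^2$ change by $O(\eta\mathcal W)$ between $x_-$ and $x_+$. This gives the formula for $S$, and
$$\Lambda=\langle z\cdot\nabla\mathsf k^0\rangle-2\,\overline{\mathsf k^1}\,\langle l'\rangle+O(\eta^2\mathcal W).$$
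Finally $\int\mathsf k^0z\otimes z\,dz=I$ and, by integration by parts, $\int\mathsf k^1z\otimes z\,dz=\beta I$. So $\frac12\int\Lambda^0z\,dz=-\beta\nabla l=b$. ∎

We next construct the corrector. Since $\nabla H=-z\Gamma$,
$$\int\Gamma z\,e^{i\xi\cdot z}dz=i\xi\hat H(\xi),\qquad1-\hat\Gamma(\xi)=|\xi|^2\int_0^1t\hat H(t\xi)\,dt .$$
Also $1-\hat\Gamma$ is positive away from the origin and tends to $1$ at infinity. Hence
$$\hat\phi=\frac{|\xi|^2\hat H}{2(1-\hat\Gamma)}$$
defines a radial Schwartz function $\phi$ of integral one. For every continuous $\psi$ of polynomial growth,
$$\int\Gamma_\rho\big[(\phi_\rho*\psi)(z)-(\phi_\rho*\psi)(0)\big]dz=-\frac12\int\operatorname{div}(z\Gamma_\rho)\,\psi\,dz, \tag{A.11}$$
$$2\int_0^1\!\!\int\Gamma_\rho\,z\,(\phi_\rho*\psi)(tz)\,dz\,dt=\int\Gamma_\rho\,z\,\psi\,dz. \tag{A.12}$$
Indeed, each side integrates $\psi$ against a finite measure with all moments, so it suffices to take $\rho=1$ and $\psi=e^{i\xi\cdot z}$. Both sides of (A.11) then equal $-\frac12|\xi|^2\hat H$, and both sides of (A.12) equal $i\xi\hat H$.

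Define
$$\chi(y)=\delta^{-d}\int\phi_{\rho(y)}\Big(\frac{y'-y}\delta\Big)\big(u(y')-u(y)\big)\,dy',\qquad U=u+\chi,\qquad E=DU-\overline{u'} .$$

**Lemma A.6 (The Corrector).** *We have $\|\chi\|_p\le C\delta\eta$, $E=O_p(\eta)$ and $\|PU-u\|_\infty\le C\eta^2$. Moreover,*
$$\Big\|\int\Gamma_\rho E_+\,dz\Big\|_p+\Big\|\int\Gamma_\rho\,z\,\langle E\rangle\,dz\Big\|_p\le C\eta^2. \tag{A.13}$$

*Proof.* For $x\in\mathcal M$ and $\zeta\in T_x\mathcal M$, put
$$\psi(\zeta)=\frac{u(\exp_x\delta\zeta)-u(x)}\delta,\qquad\Psi(\zeta)=\frac{U(\exp_x\delta\zeta)-u(x)}\delta,\qquad\|\psi\|_*=\sup_\zeta\frac{|\psi(\zeta)|}{(1+|\zeta|)^3}.$$

*Step 1: comparison with a flat convolution.* We claim that, for every $\xi\in T_x\mathcal M$,
$$|\Psi-\phi_{\rho(x)}*\psi|(\zeta)\le C(1+|\zeta|)^{20}\big(\delta\|\psi-\xi\cdot\zeta\|_*+\varepsilon|\xi|\big). \tag{A.14}$$
For $|\zeta|\ge\delta^{-1/4}$, this follows from the crude bounds $|\Psi|\le C\delta^{-3}\|\psi\|_*$ and $|\phi_\rho*\psi|\le C(1+|\zeta|)^3\|\psi\|_*$.

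Otherwise let $y=\exp_x\delta\zeta$. By the decay of $\phi$, only points $y'=\exp_x\delta\zeta'$ with $|\zeta'|\le2\delta^{-1/4}$ matter, up to an error $O(\varepsilon\|\psi\|_*)$. For these points the Jacobian is $1+O(\varepsilon|\zeta'|^2)$. The quadratic term of $\exp_x$ in $\mathbb R^n$ is normal to $T_x\mathcal M$, so
$$\|y-y'\|^2/\varepsilon=|\zeta-\zeta'|^2+O\big(\varepsilon(|\zeta|+|\zeta'|)^4\big).$$
As a function of $|z|^2$, $\phi$ is $C^1$ with a rapidly decreasing derivative. Therefore
$$\Psi(\zeta)=(\phi_{\rho(y)}*\psi)(\zeta)+O\big(\varepsilon(1+|\zeta|)^7\|\psi\|_*\big).$$
The difference $\phi_{\rho(y)}-\phi_{\rho(x)}$ has Schwartz seminorms $O(\delta|\zeta|)$ and annihilates affine functions. This proves (A.14).

*Step 2: the $L^p$ bounds.* Let
$$N(x)=|\nabla u(x)|+\eta^{-1}\|\psi-\nabla u(x)\cdot\zeta\|_* .$$
For $1\le2^j\le r_0/\delta$, Morrey's inequality and Lemma A.3 bound the $L^p(dx)$ norm of $\sup_{|\zeta|\le2^j}|\psi-\nabla u(x)\cdot\zeta|$ by $C2^j\omega(2^j\delta)\le C4^j\eta$. For $|\zeta|\ge r_0/2\delta$ we have $|\psi|+|\zeta|\le C\eta|\zeta|^2$. Summing over $j$ gives $\|N\|_p\le C$.

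Taking $\xi=\nabla u(x)$ in (A.14) now gives
$$\Psi=\phi_\rho*\psi+O\big(\eta^2N(1+|\zeta|)^{20}\big). \tag{A.15}$$
Since $\phi$ is even, $\chi(x)=\delta\Psi(0)=O(\delta\eta N(x))$. Hence $E=D\chi+\langle u'\rangle-\overline{u'}=O_p(\eta)$.

Geodesics through $x$ are straight in the coordinate $\zeta$. So we have exactly
$$E_+=\Psi(z)-\Psi(0)-\tfrac12z\cdot\big(\nabla u(x)+\nabla\psi(z)\big),$$
$$\langle E\rangle=\int_0^1\big(\Psi(tz)-\Psi(-tz)\big)\,dt-\tfrac12\big(\psi(z)-\psi(-z)\big).$$
Integrate the first identity against $\Gamma_\rho$, moving the gradient off $\psi$ by parts, and the second against $\Gamma_\rho z$. After inserting (A.15), the main terms cancel by (A.11) and (A.12). This proves (A.13).

*Step 3: the uniform bound.* Since $\|u\|_\omega\le C$, we have $\|\psi\|_*\le C\eta/\delta$ for every $x$. By Lemma A.5 and (A.14) with $\xi=0$,
$$PU(x)-u(x)=\delta\int\big(\Gamma_\rho+O(\eta\mathcal W)\big)\Psi\,dz=\delta\int(\Gamma_\rho*\phi_\rho)\,\psi\,dz+O(\eta^2).$$
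The function $\Gamma_\rho*\phi_\rho$ is radial and Schwartz. So the right-hand side is $O(\eta^2)$ by (A.7). ∎

**Proposition A.2 (Consistency).** *If $\|v\|_{1,p'}\le1$, then $B_\varepsilon(U,v)=B(u,Qv)+O(\eta^2)$. Moreover, for bounded $F$,*
$$\Big|\int w_\varepsilon Fv-\int wF\,Qv\Big|\le C\min\{\eta^2\|F\|_\omega,\ \eta\|F\|_\infty\}. \tag{A.16}$$

*Proof.* Lemma A.1(ii) and (A.2) show that
$$\int G\,(Qv-v)=O(\delta\eta)\qquad\text{for every $p$-regular }G\text{ on }\mathcal M. \tag{A.17}$$

*Mass term.* The second bound in (A.16) follows from $w_\varepsilon=w+O(\eta)$ and Lemma A.1(iii). If $\|F\|_\omega\le1$, then $Fv$ is $p'$-regular. By parity and Lemmas A.4 and A.5,
$$\int w_\varepsilon Fv=\int_\Omega S\,\overline{Fv}+\frac\delta4\int_\Omega\Lambda\big((Fv)_+-(Fv)_-\big)=\int wFv+O(\eta^2).$$
Now apply (A.17) with $G=wF$.

*Drift term.* By (A.1),
$$\frac12\int_\Omega\Lambda\overline v\,D\chi=-\frac1\delta\int_\Omega(\Lambda\overline v)_+\chi .$$
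Here $(\Lambda\overline v)_+=\Lambda^0v+\mathcal W\,O_{p'}(\eta)$ and $\int\Lambda^0dz=0$. Since $\|\chi\|_p\le C\delta\eta$, this contribution is $O(\eta^2)$. By Lemmas A.4 and A.5, (A.9) and (A.17),
$$\frac12\int_\Omega\Lambda\overline v\,\langle u'\rangle=\int(b\cdot\nabla u)v+O(\eta^2)=\int(b\cdot\nabla u)Qv+O(\eta^2).$$

*Diffusion term.* Insert Lemma A.1(ii) into $\int a\nabla u\cdot\nabla Qv$. The term containing $Y$ is $O(\delta\eta)$ by (A.2). By (A.1) and the identity $\overline{FG}=\overline F\,\overline G+\frac14(F_+-F_-)(G_+-G_-)$,
$$\int a\nabla u\cdot\nabla Qv=\int_\Omega\overline{S^0u'}\,Dv+O(\eta^2)=\int_\Omega\overline{S^0}\;\overline{u'}\,Dv+O(\eta^2).$$
On the other hand, $\int_\Omega S\,DU\,Dv=\int_\Omega\overline{S^0}\,DU\,Dv+O(\eta^2)$. It remains to show that $\int_\Omega\overline{S^0}E\,Dv=O(\eta^2)$.

Split $v=Qv+\tilde v$, where $\|\tilde v\|_{p'}\le C\delta$. The function $E$ is odd and is $O_p(\eta)$. Hence (A.1) gives
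$$\int_\Omega\overline{S^0}E\,D\tilde v=-\frac2\delta\int_\Omega S^0E_+\tilde v+O(\eta^2).$$
For the other part, flow invariance gives
$$\int_\Omega\overline{S^0}E\,\langle(Qv)'\rangle=\int_\Omega E\,\langle S^0(Qv)'\rangle+O(\eta^2)=\int_\Omega S^0\langle E\rangle\,z\cdot\nabla Qv+O(\eta^2).$$
Both right-hand sides are $O(\eta^2)$ by (A.13). ∎

*Proof of (4) and (5).* Let $e=R_\varepsilon g-U$. Then
$$\int w_\varepsilon v(\lambda-L_\varepsilon)e=\int w_\varepsilon(g-\lambda u)v-\lambda\int w_\varepsilon\chi v-B_\varepsilon(U,v).$$
Subtract the identity $0=\int w(g-\lambda u)Qv-B(u,Qv)$. By Proposition A.2 and homogeneity in $g$, the hypothesis of Lemma A.2 holds with $\mathsf A$ equal to the right-hand side of (4). Hence $\|Pe\|_\infty\le C\mathsf A$. Since
$$R_\varepsilon g-u=Pe+(PU-u)+O(\varepsilon\|g\|_\infty),$$
Lemma A.6 gives (4).

For (5), take $g=(\lambda-\mathcal L)f$ and note that $L_\varepsilon f_\varepsilon-\mathcal Lf=\lambda(f_\varepsilon-f)$. Under (M), apply (3). Under (C$_\omega$) or (D$_\omega$), Lemma A.3 gives $f=Rg\in C^\omega$, so $g\in C^\omega$ whenever $\mathcal Lf\in C^\omega$, and (4) applies. ∎

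### A.6 Transition Laws

**Proposition A.3.** *Let $J$ be admissible, and put $\epsilon_*=\varepsilon+\|(R_\varepsilon-R)R\|_{\infty\to\infty}$. Then*
$$\sup_{k\varepsilon\ge t_0}\|P^kg-T_{k\varepsilon}g\|_\infty\le C\big(\|(R_\varepsilon-R)g\|_\infty+\epsilon_*\|g\|_\infty\big).$$

*Proof.* Write $Z=\lambda-\mathcal L$ and $Z_\varepsilon=\lambda-L_\varepsilon$.

*Step 1: smoothing.* We claim that, for fixed $j$ and for $t$ and $k\varepsilon$ in a compact subset of $(0,\infty)$,
$$\|Z_\varepsilon^jP^k\|_{2\to\infty}+\|Z^jT_t\|_{2\to\infty}\le C. \tag{A.18}$$

Let $v$ be complex with $\int w_\varepsilon|v|^2=1$, let $v^*$ be its conjugate, and put $\zeta=B_\varepsilon(v,v^*)$. By (A.4) and (A.5), $\operatorname{Re}\zeta\ge c\|v\|_{1,2}^2-C$ and $|\operatorname{Im}\zeta|\le C\|v\|_{1,2}$. Furthermore,
$$2-\varepsilon\operatorname{Re}\zeta=\frac12\iint J(x,y)\,|v(x)+v(y)|^2+O(\delta)\ge c .$$
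For the last inequality, write
$$2v(x)=(v(x)+v(y))-(v(y)+v(y'))+(v(y')+v(x)),$$
take squared moduli, and average over $y,y'$ within $c\delta/2$ of $x$.

These bounds give $|1-\varepsilon\zeta|^2\le1-c\varepsilon\operatorname{Re}\zeta+C\varepsilon$ and $|\zeta|\le C(C+\operatorname{Re}\zeta)$. By (N), $\|Z_\varepsilon^jP^k\|_{2\to2}\le C$.

Lemma A.2 bounds $PR_\varepsilon:L^p\to L^\infty$. Next let $1/s=1/2-1/p$ and $v=R_\varepsilon g$. The inequalities of Sobolev and Young, with Lemma A.1 and (A.5), give
$$\|Pv\|_s\le C\|Qv\|_{W^{1,2}}+C\delta^{-d/p}\|v-Qv\|_2\le C\|g\|_2 .$$
By Riesz–Thorin interpolation, $PR_\varepsilon$ lowers the reciprocal exponent by $1/p$ starting from any exponent in $[2,p]$. So $(PR_\varepsilon)^{d+1}:L^2\to L^\infty$ is bounded. The discrete half of (A.18) follows from
$$Z_\varepsilon^jP^k=(PR_\varepsilon)^{d+1}Z_\varepsilon^{j+d+1}P^{k-d-1}.$$
In the same way, (E) and Sobolev's inequality bound $R^{d+1}:L^2\to L^\infty$. Analyticity of $T_t$ then gives the other half.

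*Step 2: regular data.* Let $\|g\|_\infty\le1$, and set $f(t)=T_tR^3g$ and $F(t)=R_\varepsilon Zf(t)$. Both $Zf(t)$ and $\mathcal LZf(t)$ are images under $R$ of uniformly bounded functions, and $\mathcal L^2Zf(t)$ is uniformly bounded. Hence
$$F(t)=f(t)+O(\epsilon_*),\qquad L_\varepsilon F(t)=\mathcal Lf(t)+O(\epsilon_*),\qquad F(t+\varepsilon)-F(t)=\varepsilon\mathcal Lf(t)+O(\varepsilon\epsilon_*).$$
So $PF(t)-F(t+\varepsilon)=O(\varepsilon\epsilon_*)$. Since $P$ contracts the uniform norm, summation gives
$$\|(P^k-T_{k\varepsilon})R^3\|_{\infty\to\infty}\le C(1+k\varepsilon)\epsilon_*. \tag{A.19}$$

*Step 3: bounded data.* Suppose $k\varepsilon\in[t_0,3t_0]$. Split $k=k_1+k_2$ into nearly equal parts, and put $t_i=k_i\varepsilon$. Then
$$P^k-T_{k\varepsilon}=(P^{k_1}-T_{t_1})T_{t_2}+(Z_\varepsilon^3P^{k_1})\,R_\varepsilon^3(P^{k_2}-T_{t_2}),$$
$$R_\varepsilon^3(P^{k_2}-T_{t_2})=P^{k_2}(R_\varepsilon^3-R^3)+(P^{k_2}-T_{t_2})R^3+(R^3-R_\varepsilon^3)T_{t_2}.$$
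The claimed bound for these $k$ follows from (A.18), (A.19) and $R_\varepsilon^3-R^3=\sum_{i=0}^2R_\varepsilon^{2-i}(R_\varepsilon-R)R^i$.

*Step 4: long times.* Divide $[0,k\varepsilon]$ into blocks with lengths in $[t_0,3t_0]\cap\varepsilon\mathbb N$, and telescope. Step 3 controls the first block. A block starting at a time $t\ge t_0$ acts on $T_tg$, from which we may subtract a constant. By (H) and (A.18), the difference equals $R\tilde g$ with $\|\tilde g\|_\infty\le Ce^{-ct}\|g\|_\infty$. That block therefore contributes at most $C\epsilon_*e^{-ct}\|g\|_\infty$, and these terms are summable. ∎

*Proof of Theorems 3.2 and 3.3.* Under (M), estimate (3) gives $\epsilon_*\le C\varpi(\delta)^\theta$, where we may assume $\theta\le1$. Under (C$_\omega$) or (D$_\omega$), estimate (4) and Lemma A.3 give $\epsilon_*\le C\omega(\delta)^2$. Now apply Proposition A.3.

Since $\mathcal M$ is compact and connected, some power of $P_\varepsilon$ has a kernel bounded below. So $\nu_\varepsilon$ is unique and $P_\varepsilon^kg\to\nu_\varepsilon(g)$. By (H), the same holds for $T_t$ and $\nu$. Letting $k\to\infty$ gives the bound on the invariant laws. ∎

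### A.7 Convergence on the Sample

*Proof of Theorem 3.4.* Choose $r$ with $r/\delta\to0$ and $mr^d/\log m\to\infty$. Partition $\mathcal M$ into the Voronoi cells $V$ of a maximal $r$-separated set. Let $n_V$ be the number of the first $m$ samples that lie in $V$. On $V$, put
$$\tilde q=\frac{n_V}{m\int_Vq}\,q .$$
Chernoff's bound and the Borel–Cantelli lemma give $\|\tilde q/q-1\|_\infty\to0$ almost surely.

Split each $V$ into $n_V$ Borel pieces of equal $q$-measure, and let $\Pi$ send these pieces to the distinct samples in $V$. Then
$$\|\Pi y-y\|\le2r,\qquad\frac1m\sum_jF(x_j)=\int(F\circ\Pi)\,\tilde q .$$

For each bounded Borel $F$, we have $\|F\circ\Pi-F\|_1\to0$ almost surely. Indeed, for any continuous $G$ this norm is at most
$$\frac Cm\sum_j|F-G|(x_j)+\|G\circ\Pi-G\|_1+\|G-F\|_1 .$$
The claim follows from the strong law of large numbers, on letting $G\to F$ in $L^1$ along a sequence.

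For either choice of $\hat q$, the function $\hat q\circ\Pi$ is bounded above and below and tends to $q$ in $L^1$. For the estimate this holds because $\hat q\circ\Pi$ differs uniformly by $o(1)$ from the Gaussian mollification of $q$. Hence $\sigma=\tilde q/(\hat q\circ\Pi)$ is bounded above and below and tends to $1$ in $L^1$.

Define
$$\delta^dJ(x,y)=\sigma(x)\sigma(y)\,\mathsf k\Big(\Pi x;\frac{\|\Pi x-\Pi y\|^2}\varepsilon,\ l(\Pi x)+l(\Pi y)\Big).$$
Its Markov operator satisfies $P(F\circ\Pi)=(P_{m,\varepsilon}[F])\circ\Pi$. Since $r=o(\delta)$, the kernel $J$ is admissible with fixed constants for all large $m$, and we choose $\lambda$ accordingly. Its functions $S$ and $\Lambda$ differ from those in (A.10) by at most
$$\mathcal W\Big(\frac r\delta+\sum_\pm\big(|\sigma-1|+|l\circ\Pi-l|\big)_\pm\Big).$$
Thus $\mathfrak d\to0$. Propositions A.1 and A.3 give
$$\|R_\varepsilon-R\|_{\infty\to\infty}+\sup_{k\varepsilon\ge t_0}\|P^k-T_{k\varepsilon}\|_{\infty\to\infty}\to0 .$$

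Apply this to $g\circ\Pi$, which tends to $g$ in $L^p$. By (E) and (A.18), the operators $R$ and $T_t$, $t\ge t_0$, are uniformly bounded from $L^p$ to $C^{0,\gamma}$. We may therefore replace $T_t(g\circ\Pi)$ by $(T_tg)\circ\Pi$, and $R(g\circ\Pi)$ by $(Rg)\circ\Pi$, with uniformly vanishing error. This proves the first claim.

For the second claim, take $f_m=(\lambda-L_{m,\varepsilon})^{-1}[(\lambda-\mathcal L)f]$. The resolvent convergence just proved gives $\|f_m-[f]\|_\infty\to0$, and $L_{m,\varepsilon}f_m-[\mathcal Lf]=\lambda(f_m-[f])$. ∎
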